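# How Many Search Variables Does a Closed Form for Guarding Service Centers Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mai and Sinha study a game in which a defender opens service centers and guards them against a quantal response adversary, under a total budget and regional caps. Their Lambert $W$ formula reduces the coverage problem to a numerical search for the game value and the prices of security. We determine how much further this search can be reduced.

Take a regular instance: one with a unique optimal set of centers, strict complementarity and positive prices. Suppose its partially covered centers fall into $p\ge1$ price classes of at least seven centers each, and let their payoffs vary nearby. Every exact parametrization of the optimal coverage by algebraic functions, $\exp$, $\log$ and $W$ then needs $p+1$ search variables, matching the known formula. Every succession of nonsingular systems of such equations that finds the game value contains a system with at least $p+1$ unknowns. If the payoffs are kept zero-sum, the least number of variables in a parametrization is exactly $p$. These results extend to all special functions of differential order at most $k$ when each class has at least $2k+5$ centers.

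## 1 Introduction

Guarding thousands of vaccination centers requires choosing thousands of coverage probabilities. Mai and Sinha [7, Lemma 1] show that most of this work can be done by a formula. Given the game value $\delta$, the multiplier $\nu$ of the security budget and the multipliers $\mu_1,\dots,\mu_L$ of the regional fairness caps, each probability has a closed form in the Lambert $W$ function. What remains is a binary search over $\delta$ with a gradient descent over $(\nu,\mu)$ inside it.

A better formula might remove one of these loops, or handle many regions with a few variables. One saving is immediate, since only the prices $\nu+\mu_l$ enter the formula. If the partially covered centers use $p$ prices, then $p+1$ variables suffice. We ask whether any change of variables, or any further special function, can do better.

Our *first result* is that $p+1$ variables are necessary near every regular instance whose price classes have at least seven centers each. This holds for all formulas built from special functions of differential order at most one, and for order $k$ when the classes have at least $2k+5$ centers. The variables need not be multipliers, and they may be found by any method. Such instances exist with $p=L$ for every $L$.

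Our *second result*, under the same assumptions, is that the search cannot be split into smaller nonsingular searches run one after another. This is true even if only the game value is wanted. For example, the standard game with one binding budget and seven partially covered targets cannot be solved by a finite succession of scalar closed-form equations with simple roots.

The *main technical step* turns a formula into a matrix decomposition. A formula with $s$ search variables forces a sensitivity matrix of the equilibrium to be block triangular, with small blocks, up to an error of rank $s$. The basis in which this happens does not depend on the payoffs. We prove that in every such basis the error has rank at least $p+1$.

In summary, for regular instances with classes of the stated size, we obtain:

1. The exact number of variables in a closed-form parametrization: $p+1$ for general-sum payoffs and $p$ for zero-sum payoffs.
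2. The same bound $p+1$, in the general-sum case, on the largest system in any succession of searches.
3. A general linear-algebraic obstruction to closed-form reductions of exponential equations.

The results are unconditional. They concern exact formulas and do not bound the running time of approximation algorithms. The appendix contains the proofs omitted from the main text.

### 1.1 Related Work

**Security games and pricing.** Yang, Ordóñez and Tambe [14] solve quantal response security games by binary search combined with convex or piecewise linear optimization. Mai and Sinha [7] add center selection and give the formula studied here. Later work on related constrained logit problems uses piecewise linear approximation [8] or bisection with conic programming [9]. For unconstrained logit pricing, one scalar search suffices [3, 6]. These are all upper bounds, and we know of no earlier lower bound on the number of variables in such a reduction.

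**Solvability in finite terms.** Liouville's theory shows that certain equations have no elementary solution [10], including the equation defining $W$ [2]. Jaoui and Kirby [4] study which functions can be defined implicitly by elementary equations. These questions allow either no auxiliary unknowns or arbitrarily many, whereas we count the unknowns. We use the differential forms introduced by Ax [1] and developed in [5, 11]. The only nonstandard result we quote is a proposition of Rosenlicht [11].

**Tearing and low-rank completion.** Tearing [12] chooses a few variables of a given sparse system so that the others can be computed in sequence. Our bound also allows the equations and variables to be replaced. The matrix problem that results is a minimal rank completion of a triangular pattern [13], with the added freedom to choose the basis.

## 2 Model and Problem Formulation

**The game.** The candidate centers $\mathcal K$ are partitioned into regions $\mathcal K_1,\dots,\mathcal K_L$. The defender opens a set $S$ from a feasible family and covers each $j\in S$ with probability $x_j\in[0,1]$. Fix the rationality parameter $\lambda>0$. In the notation of [7], put $a_j=\lambda r^a_j$, $b_j=\lambda w^a_j>0$, $w_j=w^d_j>0$ and $\ell_j=l^d_j$. Write

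$$X_j=a_j-b_jx_j,\qquad Y_j=e^{X_j},\qquad U_j=w_jx_j+\ell_j .$$

The defender solves

$$\delta=\max_{S,x}\ \frac{\sum_{j\in S}Y_jU_j}{\sum_{j\in S}Y_j}\quad\text{subject to}\quad \sum_{j\in S}x_j\le m,\qquad \sum_{j\in S\cap\mathcal K_l}x_j\le\beta_l\ \ \forall l. \tag{EqOPT}$$

For fixed $S$ and $\delta$, the function $\sum_jY_j(U_j-\delta)$ is strictly concave in $Y$, and the constraints are convex in $Y$. Hence $x$ is optimal for $S$, with value $\delta$, exactly when this function vanishes at $x$ and the KKT conditions for maximizing it hold.

**Regular instances.** An open center is *interior* if $0<x_j<1$ at the optimum. An instance is *regular* if:

- the optimal set $S$ is unique;
- the KKT multipliers can be chosen positive on all tight constraints, including the bounds on $x$;
- every interior center occurs in a tight budget or cap constraint.

The interior centers of each region with a tight cap form a *price class*, with price $\nu+\mu_l$. All remaining interior centers form one further class, with price $\nu$. Discard empty classes and call the others $I_1,\dots,I_p$, with prices $\pi_1,\dots,\pi_p>0$. We assume $p\ge1$. Number the interior centers $1,\dots,n$, and let $c(j)$ be the class of $j$.

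For an example with $p=L$, require all centers to be open and take $0<\beta_l<|\mathcal K_l|$ and $m>\sum_l\beta_l$. For $j\in\mathcal K_l$, put $a_j=\beta_l/|\mathcal K_l|$, $b_j=1$, $w_j=1/\lambda$ and $\ell_j=-a_j/\lambda$. The optimum is $x_j=a_j$, with $\delta=\nu=0$ and $\mu_l=1/\lambda$.

We vary the payoffs $P=(a_j,b_j,w_j,\ell_j)_{j\le n}$ and hold all other data fixed. From now on $x=(x_1,\dots,x_n)$. With $z_j=1-b_j(U_j-\delta)/w_j$, the optimality conditions read

$$Y_jw_jz_j=\pi_{c(j)}\qquad(j\le n), \tag{1}$$

$$\sum_{j\in I_c}x_j=m_c\qquad(c\le p), \tag{2}$$

$$\sum_{j\le n}Y_j(U_j-\delta)+G_0-\delta Z_0=0. \tag{3}$$

Here $m_c$ is the total coverage of class $c$ in the given instance. The constants $Z_0$ and $G_0$ are the sums of $Y_j$ and $Y_jU_j$ over open centers that are not interior.

**Lemma 1.** *At a regular instance, the system (1)–(3) has a nonsingular Jacobian in $(x,\pi,\delta)$. Its solution is holomorphic on a complex ball $\mathcal B$ around the given payoffs, and gives the optimum of EqOPT for every real $P\in\mathcal B$.*

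**Formulas.** Let $\varphi(u_1,\dots,u_r)$ be holomorphic on a connected open set, with $r$ arbitrary. We say that $\varphi$ has *order at most $k$* if $\varphi$ and all its partial derivatives generate a field of transcendence degree at most $k$ over $\mathbb C(u_1,\dots,u_r)$.

Constants, arithmetic operations and branches of algebraic functions have order $0$. The functions $\exp$, $\log$ and $W$ have order $1$. A solution of an algebraic ordinary differential equation of order $k$ has order at most $k$. Thus order $2$ includes the error function, and Bessel and Gauss hypergeometric functions with fixed parameters.

A *formula of order $k$* is a finite sequence of steps, each applying a function of order at most $k$ to inputs and earlier results. Its length is unrestricted, and it may depend on all the fixed data.

**Searches.** Let $A$ be a set of real payoff vectors in $\mathcal B$. A formula $\Phi(P,t)$ with $t\in\mathbb C^s$ *parametrizes the optimum on $A$* if for every $P\in A$ some $t$ satisfies $\Phi(P,t)=x(P)$. We place no condition on how $t$ is found.

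A *search program of order $k$* has finitely many stages. Stage $q$ chooses a solution $t^{(q)}$ of a square system

$$G_q(P,t^{(1)},\dots,t^{(q)})=0$$

at which $\partial G_q/\partial t^{(q)}$ is nonsingular. The program then outputs a formula in $P$ and the chosen values. All its formulas have order $k$. It *computes* a function on $A$ if, for each $P\in A$, some run outputs the value of that function.

Nested loops count as one stage, since their unknowns are determined jointly. We require correctness only on a set $A$ of positive measure. Our bounds therefore also cover methods that choose among countably many formulas, for example by sorting or clipping.

## 3 The Exact Number of Search Variables

**Theorem 1.** *Let $k\ge1$. Consider a regular instance with $p\ge1$ price classes, each containing at least $2k+5$ centers. Let $A\subseteq\mathcal B\cap\mathbb R^{4n}$ have positive Lebesgue measure.*

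*(a) Every formula of order $k$ that parametrizes the optimum on $A$ has $s\ge p+1$.*

*(b) Every search program of order $k$ that computes $\delta$, or any one coordinate $x_j$, on $A$ has a stage with at least $p+1$ unknowns.*

*Both bounds are attained using arithmetic, $\exp$ and $W$.*

In the *zero-sum case* we impose $w_j=b_j/\lambda$ and $\ell_j=-a_j/\lambda$, so that the free payoffs are $P=(a,b)$.

**Theorem 2.** *Suppose that the instance in Theorem 1 is zero-sum. On any set of nearby zero-sum payoffs of positive measure in $\mathbb R^{2n}$, the least $s$ for which a formula of order $k$ parametrizes the optimum is $p$.*

### 3.1 Matching Formulas

Solving (1) gives the formula of Mai and Sinha:

$$z_j=W\!\Big(\frac{\pi_{c(j)}}{w_j}\,e^{\,1-a_j-b_j(\ell_j-\delta)/w_j}\Big),\qquad x_j=\frac{1-z_j}{b_j}+\frac{\delta-\ell_j}{w_j}. \tag{4}$$

Substituting it into (2) and (3) leaves $p+1$ equations in $(\pi,\delta)$, which are nonsingular by Lemma 1. This attains both bounds in Theorem 1.

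In the zero-sum case, (4) becomes $z_j=W(t_{c(j)}/w_j)$ with $t_c=\pi_ce^{1+\lambda\delta}$. Once $z$ is known, equation (2) for one class is linear in $\delta$. So $t_1,\dots,t_p$ suffice, which is the upper bound in Theorem 2.

The class size in Theorem 1 must grow linearly with $k$, although we do not claim that $2k+5$ is the best threshold. For given $\delta$, equations (1) and (2) determine the coverage of each class separately. This coverage and all its derivatives are rational in $\delta$, the payoffs of the class and its $Y_j$. It therefore has order at most $|I_c|$. If every class has at most $k$ centers, the single variable $\delta$ suffices.

### 3.2 The Sensitivity Matrix

Let $M$ be the field of meromorphic functions on any ball inside $\mathcal B$. For a subfield $F$, let $\Omega_{M/F}$ be the space of Kähler differentials. It is the $M$-vector space generated by symbols $df$, subject to additivity, the product rule and $df=0$ for $f\in F$. Elements of $M$ are algebraically independent over $F$ exactly when their differentials are linearly independent.

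We work in $\Omega=\Omega_{M/\mathbb C(P)}$. This space records only algebraic relations, so the forms

$$\omega_j=\frac{dY_j}{Y_j}-dX_j$$

need not vanish. For $v\in M^n$, write $\omega(v)=\sum_jv_j\omega_j$. Define

$$\theta_j=\frac{z_j}{1+z_j},\qquad \kappa_j=\frac{b_j}{w_j(1+z_j)},\qquad \gamma_j=Y_j(U_j-\delta)=\frac{\pi_{c(j)}(1-z_j)}{z_jb_j},$$

and put $H_c=\sum_{j\in I_c}\theta_j/b_j$ and $Z=Z_0+\sum_{j\le n}Y_j$.

Apply $d$ to (1)–(3), using $dX_j=-b_j\,dx_j$ and $dz_j=dX_j+(b_j/w_j)\,d\delta$. This gives

$$
\begin{aligned}
dX_j&=\theta_j\Big(\frac{d\pi_{c(j)}}{\pi_{c(j)}}-\omega_j\Big)-\kappa_j\,d\delta,\\
H_c\frac{d\pi_c}{\pi_c}&=\sum_{j\in I_c}\frac{\theta_j\omega_j+\kappa_j\,d\delta}{b_j},\\
Z\,d\delta&=\omega(\gamma).
\end{aligned}\tag{5}
$$

In the last equation, the terms $\pi_{c(j)}dx_j$ have cancelled by (2).

Define a linear map $f=(f_0,\dots,f_p):M^n\to M^{p+1}$ and a functional $g$ by

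$$f_0(v)=\sum_j\kappa_jv_j,\qquad f_c(v)=\sum_{j\in I_c}\theta_jv_j\ \ (c\ge1),\qquad g(v)=\sum_j\kappa_j\Big(\frac{f_{c(j)}(v)}{H_{c(j)}b_j}-v_j\Big).$$

Let $\Theta=\operatorname{diag}(\theta_j)$, and let $h_c$ have entries $\theta_j/b_j$ on $I_c$ and zero elsewhere. Then (5) yields $\sum_jv_j\,dX_j=\omega(Ev)$, where the *sensitivity matrix* $E$ is given by

$$Ev=-\Theta v+\sum_{c=1}^p\frac{f_c(v)}{H_c}\,h_c+\frac{g(v)}{Z}\,\gamma. \tag{6}$$

So $E$ is diagonal up to an error of rank at most $p+1$, which reflects formula (4).

Call a subspace of $M^n$ *constant* if it is spanned by vectors in $\mathbb C^n$. Let $\mathbf 1$ be the all-ones vector. Orthogonality refers to the bilinear form $\langle u,v\rangle=\sum_ju_jv_j$. In the next two lemmas, every class is assumed to have at least two centers.

**Lemma 2.** *In both the general-sum and zero-sum cases:*

*(i) The forms $\omega_1,\dots,\omega_n$ are linearly independent over $M$.*

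*(ii) The $z_j$, the $\pi_c$ and any $n-1$ of the $b_j$ are together algebraically independent over $\mathbb C$.*

*In the general-sum case, also:*

*(iii) The $w_j$ are algebraically independent over $\mathbb C(z,\pi,b)$, and $\langle u,\gamma\rangle\ne0$ for every $u\in\mathbb C^n\setminus\mathbb C\mathbf 1$.*

In particular, the $\theta_j$ are algebraically independent over $\mathbb C$. In the general-sum case, the $\kappa_j$ are algebraically independent over $\mathbb C(z)$.

**Lemma 3.** *In the general-sum case, every nonzero constant subspace $V$ with $EV\subseteq V$ contains $\mathbf 1^\perp$ and satisfies $f(V)=M^{p+1}$.*

## 4 Lower Bound via Triangular Decompositions

### 4.1 A General Obstruction

This subsection uses only that $Y_j=e^{X_j}$, that the $\omega_j$ are independent, and that $\sum_jv_j\,dX_j=\omega(Ev)$. It applies to any exponential system with these properties.

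Evaluate a formula of order $k$ on $P$ and on some holomorphic functions $t_j(P)$. Suppose a step applies $\varphi$ to arguments $u=(u_1,\dots,u_r)\in M^r$. Its *chain rule errors* are the forms

$$\eta(\rho)=d(\rho(u))-\sum_j(\partial_j\rho)(u)\,du_j,$$

where $\rho$ ranges over $\varphi$ and all its partial derivatives. Let $\Omega_i$ be the $M$-span of the errors of the first $i$ steps. By induction, the result $\Psi(P,t)$ of any of these steps satisfies

$$d\Psi\equiv\sum_j\frac{\partial\Psi}{\partial t_j}\,dt_j\pmod{\Omega_i}. \tag{7}$$

Put $V_i=\{v\in M^n:\omega(v)\in\Omega_i\}$, so that $0=V_0\subseteq V_1\subseteq\cdots$.

**Theorem 3.** *Each $V_i$ is constant, and $\dim V_i-\dim V_{i-1}\le k$. Moreover, there is an $M$-linear map $\Pi:\Omega\to M^n$ with the following property. Suppose the inputs to the first $i$ steps consist of $P$, functions $t_1,\dots,t_s$, and functions whose differentials lie in $\Omega_i$. Then*

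$$EV_i\subseteq V_i+\operatorname{span}(\Pi\,dt_1,\dots,\Pi\,dt_s).$$

We use Rosenlicht's result [11, Proposition 4]. Let $F\subseteq M$ be fields of characteristic zero, and let $c_1,\dots,c_q\in F$ be linearly independent over $\mathbb Q$. If $y_i\in M\setminus\{0\}$ and $h\in M$ satisfy $\sum_ic_i\,dy_i/y_i=dh$ in $\Omega_{M/F}$, then $h$ and all the $y_i$ are algebraic over $F$.

When $\mathbb C\subseteq F$, the conclusion $dh=0$ holds for arbitrary $c_i\in\mathbb C$. To see this, rewrite the sum using a $\mathbb Z$-basis of the additive group generated by the $c_i$.

*Proof of Theorem 3.* **Constancy.** Each partial derivative $\partial$ with respect to a payoff preserves $\mathbb C(P)$. It therefore acts on $\Omega$ by

$$\mathcal L(h\,dy)=(\partial h)\,dy+h\,d(\partial y).$$

Direct calculation gives

$$\mathcal L\omega_j=d\Big(\frac{\partial Y_j}{Y_j}-\partial X_j\Big)=0,\qquad \mathcal L\eta(\rho)=\sum_j(\partial u_j)\,\eta(\partial_j\rho).$$

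Thus $\mathcal L\Omega_i\subseteq\Omega_i$ and $\mathcal L\omega(v)=\omega(\partial v)$, so $V_i$ is closed under $\partial$. Take the reduced echelon basis of $V_i$. The derivative of a basis vector lies in $V_i$ and vanishes in every pivot position, so it is zero. The basis is therefore constant.

**Increments.** It suffices to show that the errors of one step span at most $k$ dimensions. For a holomorphic function $\rho$ on the domain of $\varphi$, form its Taylor series

$$T\rho=\sum_\alpha(\partial^\alpha\rho)(u)\,\tau^\alpha/\alpha!\ \in M[[\tau_1,\dots,\tau_r]].$$

The map $T$ is a ring homomorphism. It is injective because the domain is connected.

Suppose $\eta(\rho_0),\dots,\eta(\rho_k)$ are independent. Linear functionals on $\Omega$ correspond to derivations of $M$ over $\mathbb C(P)$, so we can choose derivations $D_0,\dots,D_k$ dual to these forms. Let them act on coefficients of series, and set

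$$\widetilde D_i=D_i-\sum_j(D_iu_j)\,\frac{\partial}{\partial\tau_j}.$$

Each $\widetilde D_i$ kills $u_j+\tau_j$, the Taylor series of the $j$th coordinate function. The matrix $(\widetilde D_iT\rho_j)_{i,j}$ equals the identity at $\tau=0$, so it is invertible.

Since $\varphi$ has order at most $k$, there is a nonzero polynomial relation $Q(\rho_0,\dots,\rho_k)=0$ whose coefficients are polynomials in the coordinates. Choose $Q$ of least degree in the $\rho_j$. Applying $\widetilde D_iT$ gives

$$\sum_jT\Big(\frac{\partial Q}{\partial\rho_j}\Big)\,\widetilde D_iT\rho_j=0\qquad(0\le i\le k).$$

Hence every $\partial Q/\partial\rho_j$ vanishes at $(\rho_0,\dots,\rho_k)$, contradicting minimality.

**The inclusion.** Choose nested complements $C_i$ with $\Omega_i=\omega(V_i)\oplus C_i$. This is possible inductively, since $C_{i-1}\cap\omega(M^n)=0$. Extend the last one to a complement $C$ of $\omega(M^n)$ in $\Omega$. Define $\Pi$ by $\Pi\omega(v)=v$ and $\Pi C=0$. Then $\Pi\Omega_i=V_i$ for every $i$.

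Let $F$ be the field generated over $\mathbb C(P)$ by the inputs to the first $i$ steps and all the values $\rho(u)$ of those steps. The definition of the errors and induction over the steps give

$$\Omega_i\subseteq M\,dF\subseteq\Omega_i+\operatorname{span}(dt_1,\dots,dt_s).$$

Take $v\in V_i\cap\mathbb C^n$. In $\Omega_{M/F}=\Omega/M\,dF$ we have $\sum_jv_j\,dY_j/Y_j=d\big(\sum_jv_jX_j\big)$. By Rosenlicht's result, the right side is zero there. Hence $\omega(Ev)\in M\,dF$. Applying $\Pi$ proves the inclusion for $v$, and such vectors span $V_i$. ∎

### 4.2 A Rank Bound for the Game

The chain in Theorem 3 may mix centers from different classes in any way. The next lemma controls all such chains. For a set $J$ of classes, write $I_J=\bigcup_{c\in J}I_c$.

**Lemma 4.** *Suppose every class has at least $2k+5$ centers. Let $V'\subseteq V$ be constant subspaces with $\dim V-\dim V'\le k$. If $v\in V$ and $Ev\in V$, then $f(v)\in f(V')$ in the general-sum case. In the zero-sum case, the same holds with $f$ replaced by $(f_1,\dots,f_p)$.*

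*Proof.* We begin with a counting fact.

**Claim.** Let $J$ be a set of $r\ge1$ classes, and let $\alpha,\alpha_c\in M$ satisfy $(\alpha_c,\alpha)\neq(0,0)$ for each $c\in J$. Then the restriction $y$ of $\sum_{c\in J}\alpha_ch_c+\alpha\gamma$ to $I_J$ lies in no subspace of dimension at most $2(r+k)$ that is spanned by vectors over $\mathbb C(z)$.

Suppose it does, and scale so that $\alpha\in\{0,1\}$. The coordinates

$$y_j=\frac{\alpha_c\theta_j+\alpha\pi_c(1-z_j)/z_j}{b_j}\qquad(j\in I_c,\ c\in J)$$

generate a field of transcendence degree at most $2(r+k)$ over $K=\mathbb C(z,\pi)$. A numerator vanishes only if $\alpha=1$ and $\alpha_c=\pi_c(1-z_j^{-2})$. This happens for at most one $j$ in each class, and then $\alpha_c\in K$.

For each class, adjoin that exceptional $b_j$ if there is one, and adjoin $\alpha_c$ otherwise. The resulting field contains every $b_j$ with $j\in I_J$. Lemma 2(ii) now gives $|I_J|-1\le 3r+2k$. This contradicts $|I_J|\ge r(2k+5)$ and proves the claim.

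**Reduction to a minimal relation.** We must show that every linear relation among the $f_c$ on $V'$ also holds at $v$. Relations of minimal support span all relations. So let $\sum_{c\in R}\sigma_cf_c=0$ on $V'$ have minimal nonempty support $R$, and put $\sigma_c=0$ for $c\notin R$. We show that $f_c(v)=0$ for all $c\in R$.

Let $R_1=R\setminus\{0\}$. Put $Q=R_1$ if $0\notin R$, and $Q=\{1,\dots,p\}$ otherwise. A bar denotes restriction to the coordinates in $I_Q$.

The vector with entries $u_j=\sigma_{c(j)}\theta_j+\sigma_0\kappa_j$, for $j\in I_Q$, is orthogonal to the constant space $\overline{V'}$. Its entries therefore have transcendence degree at most $|I_Q|-\dim\overline{V'}$ over $\mathbb C$.

- If $0\notin R$, then $\theta_j=u_j/\sigma_{c(j)}$, and the $\theta_j$ are algebraically independent over $\mathbb C$.
- If $0\in R$, scale so that $\sigma_0=1$. Then $\kappa_j=u_j-\sigma_{c(j)}\theta_j$, and the $\kappa_j$ are algebraically independent over $\mathbb C(z)$.

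In either case, adjoining the $|R_1|$ coefficients $\sigma_c$ raises the transcendence degree to at least $|I_Q|$. Hence $\dim\overline{V'}\le|R_1|$, and

$$\dim\overline V\le|R_1|+k. \tag{8}$$

**The coefficient of $\gamma$ vanishes.** By (6),

$$y:=Ev+\Theta v=\sum_c\alpha_ch_c+\alpha\gamma,\qquad \alpha_c=f_c(v)/H_c,\quad\alpha=g(v)/Z.$$

The vector $\bar y$ lies in $\overline V+\Theta\overline V$. This space is spanned over $\mathbb C(z)$ and has dimension at most $2(|Q|+k)$. The claim with $J=Q$ forces $\alpha=0$.

**The remaining coefficients vanish.** Let $J=\{c\in Q:f_c(v)\ne0\}$, and suppose $J$ is nonempty. Then $T=R_1\setminus J$ is a proper subset of $R$. By minimality, the $f_c$ with $c\in T$ are independent on $V'$, and so on $\overline V$. By (8), their common kernel $N$ in $\overline V$ has

$$\dim N\le|R_1|+k-|T|\le|J|+k.$$

Consider the space of pairs $(\xi,\xi')\in N\times\overline V$ for which $\xi'+\Theta\xi$ vanishes on $I_T$. It is defined by linear equations over $\mathbb C(z)$. If $\xi=0$, then $\xi'$ vanishes on $I_T$ and so lies in $N$. The space of pairs therefore has dimension at most $2(|J|+k)$.

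This space contains $(\bar v,\overline{Ev})$. Its image under $(\xi,\xi')\mapsto(\xi'+\Theta\xi)|_{I_J}$ thus contains $y|_{I_J}$, contradicting the claim.

So $f_c(v)=0$ for all $c\in Q$. If $0\in R$, then $Q$ contains every class, and $g(v)=0$ gives $f_0(v)=0$ as well. In the zero-sum case only $0\notin R$ occurs, and that case did not use Lemma 2(iii). ∎

**Lemma 5.** *Keep the class-size assumption and the meaning of $f$ from Lemma 4. Let $0=V_0\subseteq\dots\subseteq V_q$ be constant subspaces whose dimensions increase by at most $k$ at each step. If a subspace $\Gamma$ satisfies $EV_i\subseteq V_i+\Gamma$ for all $i$, then $\dim\Gamma\ge\dim f(V_q)$.*

*Proof.* Put $T_i=V_i+EV_i$ and $\Gamma_i=\Gamma\cap T_i$. Then $T_i=V_i+\Gamma_i$. Consider the map

$$V_i\longrightarrow T_i/(V_i+T_{i-1}),\qquad v\longmapsto Ev.$$

Its target is a quotient of $\Gamma_i/\Gamma_{i-1}$. If $v$ is in its kernel, then $E(v-v')\in V_i$ for some $v'\in V_{i-1}$. Lemma 4, applied to $v-v'$, gives $f(v)\in f(V_{i-1})$. Consequently,

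$$\dim f(V_i)-\dim f(V_{i-1})\le\dim\Gamma_i-\dim\Gamma_{i-1}.$$

Summing over $i$ completes the proof. ∎

### 4.3 Proofs of Theorems 1 and 2

Section 3.1 gave the upper bounds. For the lower bounds, we may assume that the search values are holomorphic functions of $P$, and that the output is correct, throughout some ball inside $\mathcal B$. Appendix A.4 justifies this. Let $M$ be the field of meromorphic functions on that ball.

**Parametrizations.** Suppose $\Phi(P,t)=x(P)$. Append steps that compute each $X_j$ and $Y_j=\exp X_j$. Their chain rule errors include $Y_j\omega_j$, so the chain in Theorem 3 ends at $M^n$. Apply Lemma 5 with $\Gamma=\operatorname{span}(\Pi\,dt_1,\dots,\Pi\,dt_s)$.

In the general-sum case, Lemma 3 gives $\dim f(M^n)=p+1$, proving Theorem 1(a). In the zero-sum case, $f_1,\dots,f_p$ are nonzero and have disjoint supports. Hence $s\ge p$, proving Theorem 2.

**Search programs.** List the steps of $G_1,G_2,\dots$ in order, and treat the output formula as a final stage with no unknowns. At the end of each stage, the differentials of all unknowns chosen so far lie in the current $\Omega_i$. Indeed, if this holds before stage $q$, then (7) gives

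$$0=dG_q\equiv\frac{\partial G_q}{\partial t^{(q)}}\,dt^{(q)}\pmod{\Omega_i},$$

and the Jacobian is invertible. Theorem 3 therefore gives $EV_i\subseteq V_i$ at the end of every stage.

By (7), the differential of the output lies in the last $\Omega_i$. It equals $\omega(\gamma)/Z$ if the output is $\delta$, and $-\omega(Ee_j)/b_j$ if the output is $x_j$, where $e_j$ is a unit vector. We have $\gamma\neq0$ by Lemma 2. Also $Ee_j\ne0$, since otherwise the line through $e_j$ would contradict Lemma 3. So the last $V_i$ is nonzero.

Take the first stage that ends with $V_i\ne0$. Its chain starts at $0$ and, by Lemma 3, ends at a space that $f$ maps onto $M^{p+1}$. Throughout this stage, Theorem 3 applies with $t_1,\dots,t_s$ equal to the unknowns of this stage alone. Lemma 5 gives $s\ge p+1$, proving Theorem 1(b). ∎

## 5 Conclusion

Near a regular instance with at least seven centers per price class, the formula of Mai and Sinha leaves as few search variables as any formula of order one can. It needs one for each price and one for the game value. Restricting to zero-sum payoffs saves exactly one variable. Special functions of order $k$ save nothing once the classes have $2k+5$ centers. We leave open the exact count for smaller classes, and whether functions of infinite order, such as the Gamma function, can lower it.

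## A Missing Proofs

### A.1 Proof of Lemma 1

The prices are positive, so $z_j$, $H_c$ and $Z$ are positive at the given instance. The calculation leading to (5) also applies to a vector in the kernel of the Jacobian, with every $\omega_j=0$. It gives in turn $d\delta=0$, $d\pi=0$ and $dx=0$. The Jacobian is thus nonsingular, and the implicit function theorem provides a holomorphic solution.

For nearby real $P$, keep the coverage of the other open centers fixed. Tight constraints stay tight by (2), and slack ones stay slack. Recover $\nu$ and the $\mu_l$ from the class prices, keeping any undetermined multiplier at its old value. Define the multipliers of tight bounds by stationarity. All multipliers of tight constraints remain positive by continuity, so the solution is optimal for $S$.

The optimal value for each of the finitely many feasible sets is continuous in $P$. Hence $S$ remains the unique optimal set when $\mathcal B$ is small enough. ∎

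### A.2 Proof of Lemma 2

Algebraic relations among holomorphic functions are unchanged by restriction to a smaller ball, so we may work near the given instance. Equation (1) gives

$$x_j=\frac{\delta-\ell_j}{w_j}+\frac1{b_j}-\frac{\pi_{c(j)}}{b_jw_jY_j}.$$

For given $(b,w,\ell,Y)$, equation (2) therefore makes each $\pi_c$ an affine function of $\delta$, with positive slope at the given instance. Equation (3) becomes

$$\sum_j\frac{Y_jw_j-\pi_{c(j)}}{b_j}+G_0-\delta Z_0=0,$$

which has negative slope in $\delta$. So $\delta$, $\pi$, $x$ and $z$ are rational in $(b,w,\ell,Y)$. In particular, they lie in $K=\mathbb C(P,Y)$.

**General-sum payoffs.** The identity $a_j=\log Y_j+b_jx_j$ gives a holomorphic left inverse to $P\mapsto(b,w,\ell,Y)$. These $4n$ functions are therefore local coordinates. It follows that $K=\mathbb C(b,w,\ell,Y,\log Y)$ has transcendence degree $5n$ over $\mathbb C$.

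The field $K$ is also generated by $a,b,w,z,\pi,\delta$ and the $\ell_j$ with one index omitted from each class. Indeed, (1) recovers $Y$, and (2) with the second formula in (4) recovers the omitted $\ell_j$. This list has $5n+1$ members.

**Zero-sum payoffs.** Let $a'$ consist of the $a_j$ with one index omitted from each class. From $(X,\pi,a')$ we recover, in order,

$$Y_j=e^{X_j},\qquad \delta=\frac{G_0-\sum_jY_jX_j/\lambda}{Z},\qquad z_j=1+X_j+\lambda\delta,\qquad b_j=\frac{\lambda\pi_{c(j)}}{Y_jz_j}.$$

Equation (2) then gives the omitted $a_j$. So $(X,\pi,a')$ are local coordinates, and $K=\mathbb C(X,e^X,\pi,a')$ has transcendence degree $3n$. It is also generated by the $3n+1$ functions $z,b,\pi,\delta,a'$.

**Both cases.** The field $K$ has transcendence degree $n$ over $\mathbb C(P)$, so the forms $dY_j/Y_j$ are independent. By (5), they lie in the span of the $\omega_j$. This proves (i).

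Each list of generators above has one more member than the transcendence degree of $K$. Removing any redundant member therefore leaves an algebraically independent set. The generators satisfy

$$\sum_j\gamma_j=\delta Z_0-G_0 .$$

If $Z_0>0$, remove $\delta$. This proves (ii) and the statement about $w$. It also shows that the $\gamma_j$ are algebraically independent, which completes (iii).

If $Z_0=0$, then $G_0=0$. No $z_j$ is identically $1$, since removing such a $z_j$ would leave independent generators satisfying the nontrivial relation $\sum_{i\ne j}\gamma_i=0$. Hence any one $b_j$ is rational in $z$, $\pi$ and the other $b_i$, and can be removed. This proves (ii) and the statement about $w$. Any $n-1$ of the $\gamma_j$ are algebraically independent, and all $n$ sum to zero. Their only linear relations over $\mathbb C$ are therefore the multiples of $\mathbf 1$. ∎

### A.3 Proof of Lemma 3

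Suppose $V$ does not contain $\mathbf 1^\perp$. Then some $u\in\mathbb C^n\setminus\mathbb C\mathbf 1$ is orthogonal to $V$. Choose a nonzero $v\in V\cap\mathbb C^n$.

We have $\langle u,Ev\rangle=0$ and, by Lemma 2, $\langle u,\gamma\rangle\ne0$. Equation (6) then gives $g(v)=\sigma Z$ for some $\sigma\in\mathbb C(z,\pi,b)$. Since $Y_j=\pi_{c(j)}/(w_jz_j)$, both sides are affine in the independent quantities $1/w_j$. Comparing coefficients gives

$$\frac{f_c(v)/H_c-b_jv_j}{1+z_j}=\frac{\sigma\pi_c}{z_j}\qquad(j\in I_c).$$

Multiply by $z_j/b_j$ and sum over $I_c$. The left side becomes $f_c(v)-f_c(v)=0$, so $\sigma=0$. Hence $b_jv_j$ is the same for all $j$ in a class. The $b_j$ are distinct coordinates of $P$, the $v_j$ are constants, and each class has at least two members. This forces $v=0$, a contradiction.

It remains to show that $f$ maps $\mathbf 1^\perp$ onto $M^{p+1}$. Let $\theta^{(c)}$ equal $\theta$ on $I_c$ and zero elsewhere. We need $\mathbf 1,\theta^{(1)},\dots,\theta^{(p)},\kappa$ to be linearly independent.

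The first $p+1$ vectors are independent because $\theta$ takes different values within each class. They are defined over $\mathbb C(z)$. Their span is therefore either all of $M^n$ or contained in a hyperplane defined over $\mathbb C(z)$. In the second case it cannot contain $\kappa$, whose entries are algebraically independent over that field.

The first case requires $n=p+1$, which with $n\ge2p$ means $n=2$ and $p=1$. So the assertion $f(V)=M^{p+1}$ in Lemma 3 needs the additional hypothesis $n\ge3$. Every application above has $n\ge7$. ∎

### A.4 Holomorphic Choice of the Search Values

For a parametrization, consider the complex analytic set

$$\{(P,t):P\in\mathcal B,\ \Phi(P,t)=x(P)\}$$

inside the open domain of $\Phi$. It is a countable union of complex manifolds on each of which the projection to $P$ has constant rank.

If none of these ranks were full, the image would be a countable union of complex submanifolds of positive codimension. Each meets the real payoff space in a set of measure zero, whereas the image contains $A$. So the projection is a submersion somewhere, and it has a holomorphic section $t(P)$ over a ball.

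For a search program, the implicit function theorem shows that the set of all runs is a countable union of graphs of holomorphic functions over balls in $\mathcal B$. On at least one graph, the output is correct for a set of real $P$ of positive measure. By the identity theorem, it is correct on that whole ball. ∎
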